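\documentclass[12pt,onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\xt}{\widetilde{\bm{x}}}
\newcommand{\he}{\hat{\epsilon}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tth}{t_{\mathrm{thres}}}

\title{A Short Proof that Estimated Gradient Descent Escapes Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only function values are available, gradient descent can be run on gradients estimated from random finite differences. Bai, Agarwal and Aggarwal showed that a perturbed version of this method finds an $\epsilon$-second-order stationary point in $\widetilde{O}(\epsilon^{-2})$ iterations and $\widetilde{O}(d^{2+\theta/2}/\epsilon^{8+\theta})$ function queries, for any $\theta>0$. This paper gives a short, self-contained proof of their theorem. Once its random directions are fixed, the estimator is a vector field that is close to the gradient everywhere, and its Jacobian is close to the Hessian for the same reason. As a result, the proof needs no exponential tail bound and no induction on coupled sequences. It also shows that $\widetilde{O}(d^{2}/\epsilon^{6})$ queries suffice for the same algorithm.
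\end{abstract}

\section{Introduction}

Gradient descent minimizes a function $f:\R^d\to\R$ through the iteration
\[
\x_{t+1}=\x_t-\eta\nabla f(\x_t).
\]
On a non-convex function it can stall near a saddle point. Jin et al.\ \cite{jin2017} proved that occasional random perturbations remove this obstacle at a polylogarithmic cost. Bai, Agarwal and Aggarwal \cite{bai} extended the result to the zeroth-order setting. Their Estimated Gradient Descent (EGD) replaces $\nabla f$ by an average of finite differences along Gaussian directions.

Proofs of this kind compare two trajectories whose starting points differ along a direction of negative curvature. If the estimator is only known to have a small error, that error is added to the difference of the trajectories at every step. It then has to be kept below their tiny initial separation, and carried through an induction. This raises the question: {\em Can the estimation error be kept from entering the comparison as an additive term?}

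We show that it can. The estimator is linear in $f$ and commutes with differentiation. One Taylor inequality, applied to $f$ and then to its directional derivatives, therefore bounds the error of both the estimator and its Jacobian. The bounds hold at all points simultaneously and involve a single random number, which Markov's inequality controls. So we can fix all Gaussian directions before the algorithm starts. The difference of two trajectories then obeys a homogeneous linear recursion, and multiplying out one matrix product shows that it grows exponentially.

The resulting proof has three short lemmas and invokes no earlier result on saddle points or on Gaussian smoothing. It keeps the parameters of \cite{bai}, and it allows a coarser estimation accuracy, of order $\epsilon^2/\sqrt d$ up to logarithms.

\section{Related Work}

We describe the arguments closest to ours and what we take from them.

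{\bf Model-Based Non-Convex Optimization: } The idea of using two trajectories to show that the stuck region is thin is due to \cite{jin2017}. The shortest analysis we know for exact gradients is that of \cite{jin2021}. It first shows that a trajectory which fails to decrease $f$ stays near its starting point (``improve or localize''). It then splits the difference of two trajectories into a main term and an error term, and compares these by induction. Our Lemma \ref{lem:escape} takes its outline and its localization step from these works, and replaces the induction by a standard bound on a perturbed matrix product. Matrix perturbation is also used in \cite{dixit}, to approximate a single trajectory near a saddle. Inexact gradients with bounded errors are treated in \cite{davis}, under an accuracy requirement comparable to that of \cite{bai}. Sharing the noise between coupled stochastic trajectories appears in \cite{jin2018,jin2021}, and fixing the whole random seed is used for saddle avoidance in \cite{qiu}.

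{\bf Model-Free Non-Convex Optimization: } The Gaussian estimator is analyzed in \cite{nesterov}, and second-moment bounds on its error at a given point appear in \cite{berahas}. The proof in \cite{bai} uses the smoothing estimates of \cite{nesterov}, a truncation, and a vector Bernstein inequality. It continues with an induction on spectral projections and a double induction on coupled sequences. The analysis of coordinate differences in \cite{flokas} uses the shorter localization argument, but still carries additive errors through the coupling. The authors of \cite{ren} write the estimator as a sample covariance times the gradient plus a remainder, and couple trajectories with common directions, as we do. They treat small batches, which requires new martingale inequalities. The algorithms of \cite{flokas,zhang} use $\widetilde O(d/\epsilon^2)$ queries and that of \cite{ren} uses $\widetilde O(d/\epsilon^{2.5})$, so all of them are cheaper than EGD. Our contribution is the proof. We have not seen the uniform Jacobian bound of Lemma \ref{lem:est} used to remove the additive errors and the concentration arguments.

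\section{Problem Formulation and Assumptions}

This section fixes the notation and the setting, which is that of \cite{bai}.

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\lmin$ for the least eigenvalue. The Jacobian of a map $G$ is $DG$, and $\mathbb{B}_{\x}(r)$ is the closed ball of radius $r$ about $\x$. The symbols $\widetilde O$ and $\widetilde\Theta$ record the dependence on $d$ and $\epsilon$ up to logarithmic factors, with the other parameters fixed.

\subsection{Definitions}

\begin{definition}
A function is $l$-smooth if its gradient is $l$-Lipschitz. It is $\rho$-Hessian Lipschitz if its Hessian is $\rho$-Lipschitz in the spectral norm.
\end{definition}

For an $L$-smooth $\phi$ and a $\rho$-Hessian Lipschitz $f$, Taylor's theorem gives
\begin{gather}
|\phi(\x+\y)-\phi(\x)-\nabla\phi(\x)^\top\y|\le \tfrac L2\norm{\y}^2,\label{eq:taylor1}\\
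f(\x+\y)\le f(\x)+\nabla f(\x)^\top\y+\tfrac12\y^\top\nabla^2f(\x)\y+\tfrac\rho6\norm{\y}^3.\label{eq:taylor2}
\end{gather}

\begin{definition}
A point $\x$ is an $\epsilon$-second-order stationary point of $f$ if
\[
\norm{\nabla f(\x)}\le\epsilon\quad\text{and}\quad\lmin(\nabla^2f(\x))\ge-\sqrt{\rho\epsilon}.
\]
\end{definition}

We measure the quality of an estimator as a map, rather than at one point.

\begin{definition}
A $C^1$ map $G:\R^d\to\R^d$ is $(\alpha,\beta)$-close to $\nabla f$ if, for every $\x\in\R^d$,
\[
\norm{G(\x)-\nabla f(\x)}\le\alpha\quad\text{and}\quad\norm{DG(\x)-\nabla^2f(\x)}\le\beta.
\]
\end{definition}

\subsection{Problem Formulation}
Let $f$ have infimum $f^*>-\infty$. The task is to find an $\epsilon$-second-order stationary point from values of $f$ alone, under the following assumption.

\begin{assumption}\label{assum}
The function $f$ is $l$-smooth and $\rho$-Hessian Lipschitz, and $\sup_{\x}\norm{\nabla f(\x)}\le B$, where $l,\rho,B>0$.
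\end{assumption}

In particular, the Hessian is symmetric and has norm at most $l$.

\section{The Algorithm}

We recall the two procedures of \cite{bai} and prove the one fact about the estimator that we need.

\subsection{Estimation of the Gradient}

Algorithm \ref{alg:GE} takes an accuracy $\he\in(0,1]$ and a constant $c'\ge1$.

\begin{algorithm}[h]
\caption{Gradient Estimation $GE(\x)$}\label{alg:GE}
\begin{algorithmic}[1]
\State $v\gets\frac{\he}{c'l(d+3)^{3/2}}$, \ $\sigma^2\gets2c'^2(d+4)B^2$, \ $m\gets\big\lceil\frac{32\sigma^2}{\he^2}(\log\frac1{\he}+\frac14)\big\rceil$
\State Draw independent directions $\bm u_1,\dots,\bm u_m\sim\mathcal N(0,\mathbf I_d)$
\State \Return $G(\x)=\frac1m\sum_{i=1}^m\frac{f(\x+v\bm u_i)-f(\x)}{v}\,\bm u_i$
\end{algorithmic}
\end{algorithm}

A call evaluates $G$ at only one point, but its directions define $G$ on all of $\R^d$.

\begin{lemma}\label{lem:est}
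Let Assumption \ref{assum} hold and put $\Lambda=\max\{l/B,\rho/l\}$. For any $\alpha>0$, the map $G$ is $(\alpha,\Lambda\alpha)$-close to $\nabla f$ with probability at least $1-d\he^2/\alpha^2$.
\end{lemma}

\begin{proof}
Let $\mathbf W=\frac1m\sum_i\bm u_i\bm u_i^\top$ and $M=\frac1m\sum_i\norm{\bm u_i}^3$. Write $G_\phi$ for the estimator with the same directions and with $\phi$ in place of $f$. If $\phi$ is $L$-smooth, then \eqref{eq:taylor1} gives $\norm{G_\phi(\x)-\mathbf W\nabla\phi(\x)}\le LvM/2$. Hence, for all $\x$,
\begin{equation}\label{eq:est}
\norm{G_\phi(\x)-\nabla\phi(\x)}\le\norm{\mathbf W-\mathbf I}\,\norm{\nabla\phi(\x)}+LvM/2.
\end{equation}
For $\phi=f$, the right side is at most
\[
Z:=B\norm{\mathbf W-\mathbf I}+lvM/2.
\]
Now take $\phi=\bm w^\top\nabla f$ for a unit vector $\bm w$. This function is $\rho$-smooth, with $\nabla\phi=(\nabla^2f)\bm w$ and $G_\phi=(DG)\bm w$. The right side of \eqref{eq:est} is then at most $l\norm{\mathbf W-\mathbf I}+\rho vM/2\le\Lambda Z$. Thus $G$ is $(Z,\Lambda Z)$-close to $\nabla f$.

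The Gaussian moments $\E\norm{\bm u}^4=d(d+2)$ and $\E\norm{\bm u}^6=d(d+2)(d+4)$ give $\E\norm{\mathbf W-\mathbf I}_F^2=d(d+1)/m$ and $\E M^2\le(d+3)^3$. Since $m\ge16(d+4)B^2/\he^2$,
\[
\E Z^2\le\frac{2B^2d(d+1)}m+\frac{l^2v^2(d+3)^3}2\le\frac{d\he^2}8+\frac{\he^2}2\le d\he^2.
\]
Markov's inequality for $Z^2$ completes the proof.
\end{proof}

\subsection{Estimated Gradient Descent Algorithm}

Given $c>0$ and $\chi\ge1$, the parameters of \cite{bai} are
\[
\eta=\frac cl,\qquad g=\frac{\sqrt c\,\epsilon}{\chi^2},\qquad r=\frac gl,\qquad F=\frac c{\chi^3}\sqrt{\frac{\epsilon^3}\rho},\qquad \tth=\frac{\chi l}{c^2\sqrt{\rho\epsilon}},
\]
where $g$ and $F$ are called $g_{\mathrm{thres}}$ and $f_{\mathrm{thres}}$ there. The number $\tth$ counts the iterations between a perturbation and the stopping test. The algorithm therefore presupposes $\tth\ge1$, and we round it to $T=\lceil\tth\rceil\le2\tth$.

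\begin{algorithm}[h]
\caption{Estimated Gradient Descent $EGD(\x_0)$}\label{alg:EGD}
\begin{algorithmic}[1]
\State $t_{\mathrm{temp}}\gets-T-1$
\For{$t=0,1,\dots$}
\State $\bm q\gets GE(\x_t)$
\If{$\norm{\bm q}\le g$ and $t-t_{\mathrm{temp}}>T$}
\State $\xt\gets\x_t$, \ $t_{\mathrm{temp}}\gets t$
\State $\x_t\gets$ a uniform random point of $\mathbb B_{\xt}(r)$, \ $\bm q\gets GE(\x_t)$
\EndIf
\If{$t-t_{\mathrm{temp}}=T$ and $f(\x_t)-f(\xt)>-F$}
\State \Return $\xt$
\EndIf
\State $\x_{t+1}\gets\x_t-\eta\bm q$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:EGD} spells out the procedure analyzed in \cite{bai}: progress is measured from the unperturbed point $\xt$, and descent restarts from the perturbed point. The pseudo-code printed there simply overwrites $\x_t$. The Appendix shows that our lemmas also cover that literal reading.

\section{Guarantees for the Algorithm}

Put $\gamma=\sqrt{\rho\epsilon}$ and $h=\chi/\gamma$. The parameters then satisfy
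\begin{equation}\label{eq:id}
F=g^2h,\qquad\rho gh^2=\sqrt c,\qquad\tth=\frac h{c\eta}=\frac F{c\eta g^2}.
\end{equation}
Define also
\[
N=\Big\lceil\frac{6\Delta_f}{c\eta g^2}\Big\rceil+T+1,\qquad
\alpha=c\min\Big\{g,\frac1{\Lambda h}\Big\},\qquad
\he_*=\min\Big\{1,\ \alpha\sqrt{\frac\delta{4dN}}\Big\}.
\]

\begin{theorem}\label{thm}
Let Assumption \ref{assum} hold. Let $0<c\le10^{-6}$, $c'\ge1$, $\epsilon>0$, $\delta\in(0,1)$, and let $\Delta_f\ge f(\x_0)-f^*$ be positive. Suppose that
\[
\chi\ge\max\Big\{1,\ \log\frac{dl\Delta_f}{c\epsilon^2\delta}\Big\}\qquad\text{and}\qquad0<\he\le\he_*.
\]
Then, with probability at least $1-\delta$, EGD returns an $\epsilon$-second-order stationary point within
\begin{equation}\label{eq:iter}
\frac{6\chi^4}{c^3}\cdot\frac{l(f(\x_0)-f^*)}{\epsilon^2}+T+1
\end{equation}
iterations, each using at most $2m+4$ function queries.

In particular, let $\theta>0$ and $\chi=\max\{(1+\frac\theta4)\log\frac{dl\Delta_f}{c\epsilon^2\delta},\chi_1\}$ for a constant $\chi_1\ge1$. Then $\he_*=\widetilde\Theta(\epsilon^2/\sqrt d)$, so the conclusion holds for
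\[
\he\le\min\Big\{O(\epsilon),\ \widetilde O\Big(\frac{\epsilon^{3+\theta/2}}{d^{1/2+\theta/4}}\Big)\Big\}.
\]
The total number of queries is $\widetilde O(d^{2+\theta/2}/\epsilon^{8+\theta})$ when $\he$ is of this order, and $\widetilde O(d^2/\epsilon^6)$ when $\he=\he_*$.
\end{theorem}

The second paragraph contains Theorem 1 of \cite{bai}, whose proof also takes $\chi\ge1$. For that choice of $\chi$, the first term of \eqref{eq:iter} is
\[
O\Big(\frac{l(f(\x_0)-f^*)}{\epsilon^2}\log^4\frac{dl\Delta_f}{\epsilon^2\delta}\Big).
\]
By \eqref{eq:id}, it absorbs the term $T+1$ whenever $f(\x_0)-f^*\ge F$. That term is not displayed in \cite{bai}, but it cannot be dropped in general, since EGD runs for $T+1$ iterations even from a global minimizer.

We prove two lemmas and then the theorem, whose hypotheses are in force throughout.

\subsection{Key Lemmas}

Call a map \emph{accurate} if it is $(cg,c/h)$-close to $\nabla f$. The first lemma is the usual descent inequality for an inexact gradient.

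\begin{lemma}\label{lem:descent}
If $G$ is accurate, then for every $\x$,
\[
f(\x-\eta G(\x))\le f(\x)-\tfrac\eta2\norm{G(\x)}^2+\eta c^2g^2.
\]
\end{lemma}

\begin{proof}
Let $b=\norm{G(\x)}$. By \eqref{eq:taylor1}, the change in $f$ is at most $\eta(-b^2+cgb+cb^2/2)$. Now use $cgb\le b^2/4+c^2g^2$ and $c\le1/2$.
\end{proof}

The second lemma says that a random start near a point of negative curvature almost always leads to a decrease. The factor $1/2$ and the case $n=T-1$ in its statement are needed only in the Appendix.

\begin{lemma}\label{lem:escape}
Suppose that $\gamma\le l$ and that $\mathbf H=\nabla^2f(\xt)$ satisfies $\lmin(\mathbf H)\le-\gamma/2$. Fix $n\in\{T-1,T\}$ and accurate maps $G_0,\dots,G_{n-1}$. Let $\z_0$ be uniform in $\mathbb B_{\xt}(r)$, and let $\z_{t+1}=\z_t-\eta G_t(\z_t)$. Then
\[
P\big(f(\z_n)>f(\z_0)-4F\big)\le p:=48\,dlh\,e^{-8\chi}.
\]
\end{lemma}

\begin{proof}
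Call $\z_0\in\mathbb B_{\xt}(r)$ \emph{stuck} if $f(\z_n)>f(\z_0)-4F$. Since $lh\ge1$, we have $r\le gh$, $\eta\le h$ and $\tth\ge c^{-2}$. Set $\tau=\lceil24h/\eta\rceil$, so that $\eta\tau\le25h$ and $\tau\le25c\,\tth\le n$.

\emph{Stuck trajectories stay near $\xt$.} Summing Lemma \ref{lem:descent} along a stuck trajectory and using $n\eta c^2g^2\le2cF$ gives $\eta\sum_{t<n}\norm{G_t(\z_t)}^2\le9F$. By the Cauchy--Schwarz inequality, for $t\le\tau$,
\[
\norm{\z_t-\xt}\le r+\sqrt{\eta\tau\cdot9F}\le16gh.
\]
For $\x$ in the ball $K=\mathbb B_{\xt}(16gh)$, accuracy and \eqref{eq:id} give
\begin{equation}\label{eq:jac}
\eta\norm{DG_t(\x)-\mathbf H}\le\eta\Big(\frac ch+16\rho gh\Big)\le\frac{17\sqrt c\,\eta}h\le\frac1{2\tau}.
\end{equation}

\emph{The stuck set is thin.} Let $\bm e$ be a unit eigenvector for $\lmin(\mathbf H)$. The matrix $\mathbf A=\mathbf I-\eta\mathbf H$ is positive definite, so $\mathbf A\bm e=a\bm e$ with $a=\norm{\mathbf A}\ge1+\eta\gamma/2$. Suppose that $\z_0$ and $\z_0'=\z_0+s\bm e$ are both stuck. For $t<\tau$, integrating $DG_t$ along the segment $[\z_t,\z_t']\subset K$ and using \eqref{eq:jac} gives
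\[
\z_{t+1}'-\z_{t+1}=(\mathbf A+\mathbf R_t)(\z_t'-\z_t),\qquad\norm{\mathbf R_t}\le\frac1{2\tau}.
\]
Multiply out $(\mathbf A+\mathbf R_{\tau-1})\cdots(\mathbf A+\mathbf R_0)$. The norms of the terms other than $\mathbf A^\tau$ sum to at most
\[
\Big(a+\frac1{2\tau}\Big)^\tau-a^\tau\le(\sqrt e-1)a^\tau\le\tfrac23a^\tau.
\]
Since $\mathbf A^\tau\bm e=a^\tau\bm e$, it follows that
\[
\tfrac13a^\tau|s|\le\norm{\z_\tau'-\z_\tau}\le32gh.
\]
As $1+x\ge2^x$ on $[0,1]$, we have $a^\tau\ge2^{12\chi}\ge e^{8\chi}$. Hence $|s|\le w:=96gh\,e^{-8\chi}$.

\emph{A thin set has small volume.} Let $V$ be the $(d-1)$-dimensional volume of the central section of $\mathbb B_{\xt}(r)$ orthogonal to $\bm e$. Every line parallel to $\bm e$ meets the stuck set in a set of diameter at most $w$, so the stuck set has volume at most $wV$. The ball contains the double cone over this section with apexes $\xt\pm r\bm e$, whose volume is $2rV/d$. The probability of being stuck is therefore at most $dw/(2r)=p$.
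\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\emph{Fixing the directions.} Draw the directions for all calls to $GE$ in advance, independently of the perturbations. The $k$-th call then evaluates a map $G^{(k)}$. By Lemma \ref{lem:est}, the first $2N$ maps are all accurate, except with probability $2Nd\he^2/\alpha^2\le\delta/2$. Fix any directions for which they are accurate. Only the perturbations remain random.

Replace $G^{(k)}$ by $\nabla f$ for $k>2N$, so that every map is accurate. This leaves the first $N$ iterations unchanged, and we show next that the algorithm stops within them.

\emph{Termination.} A \emph{round} consists of an iteration in which a perturbation is made, together with the next $T$ iterations. There are two ways to make progress.
\begin{enumerate}
\item An iteration outside the rounds has $\norm{\bm q}>g$. By Lemma \ref{lem:descent}, it lowers $f$ by at least $\eta g^2/4$.
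\item A round that does not return has lowered $f$ from $f(\xt)$ by at least $F$ at the time of its test. Its last step raises $f$ by at most $\eta c^2g^2\le cF$. So it lowers $f$ by at least $F/2$ in $T+1\le3\tth$ iterations.
\end{enumerate}
By \eqref{eq:id}, the average decrease per iteration is at least $c\eta g^2/6$ in both cases. Hence neither a round nor an iteration outside the rounds can start after time $6(f(\x_0)-f^*)/(c\eta g^2)$. Since $c\eta g^2=c^3\epsilon^2/(l\chi^4)$, this proves the bound \eqref{eq:iter}, which is at most $N$.

\emph{Correctness.} The output is the point $\xt$ of some round, so $\norm{\nabla f(\xt)}\le2g\le\epsilon$. Call a round \emph{bad} if $\lmin(\nabla^2f(\xt))<-\gamma$. We must bound the probability that a bad round returns. We may assume $\gamma\le l$, since otherwise no round is bad.

By \eqref{eq:taylor1}, the perturbation raises $f$ by at most
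\begin{equation}\label{eq:pert}
2gr+\frac{lr^2}2=\frac{5F}{2lh}\le3F.
\end{equation}
So a round can return only if its perturbed point is stuck. The earlier perturbations determine $\xt$ and the maps used in the round. Conditionally on them, Lemma \ref{lem:escape} shows that a bad round returns with probability at most $p$.

In a bad round, apply \eqref{eq:taylor2} at $\xt$ with $\y=\pm(\gamma/\rho)\bm e$, where $\bm e$ is as in Lemma \ref{lem:escape} and the sign makes the linear term nonpositive. This gives
\begin{equation}\label{eq:height}
f(\xt)-f^*\ge\frac{\gamma^3}{3\rho^2}\ge F.
\end{equation}
The $j$-th round has $f(\xt)\le f(\x_0)-(j-1)F/2$, so it can be bad only if $j\le2\Delta_f/F$. The probability that some bad round returns is thus at most
\[
\frac{2\Delta_f}F\,p=96\chi^4e^{-8\chi}\,\frac{dl\Delta_f}{c\epsilon^2}\le96\chi^4e^{-7\chi}\,\delta\le\frac\delta2,
\]
where we used the two lower bounds on $\chi$. Together with the choice of directions, the failure probability is at most $\delta$.

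\emph{Queries.} An iteration makes at most two calls to $GE$ and one test, hence at most $2m+4$ queries. Now let $\chi$ be as in the second paragraph of the theorem. The condition $\tth\ge1$ gives $\epsilon=\widetilde O(1)$. Therefore $\alpha=\widetilde\Theta(\epsilon)$, $N=\widetilde\Theta(\epsilon^{-2})$ and $\he_*=\widetilde\Theta(\epsilon^2/\sqrt d)$. In particular, $\epsilon^{3+\theta/2}/d^{1/2+\theta/4}=\widetilde O(\he_*)$. The total number of queries is at most
\[
N(2m+4)=\widetilde O\Big(\frac d{\epsilon^2\he^2}\Big),
\]
and the two choices of $\he$ give the two stated bounds. \qed

\section{Conclusion}

With its directions fixed, the Gaussian estimator approximates the gradient together with its derivative. Its error can then be absorbed into the variation of the Hessian, which the analysis must handle even for exact gradients. This gives a short proof of the guarantee for EGD, with a smaller query bound.

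The estimator enters the argument only through Lemma \ref{lem:est}. The same proof therefore applies to any other estimator whose realizations are accurate maps with high probability. It does not cover independent noise in the function values, since the estimate is then no longer a smooth function of the query point.

\appendices
\section{The Literal Reading of the Pseudo-code}

Read literally, the pseudo-code of \cite{bai} keeps the estimate $\bm q$ computed at $\xt$ for the first step of a round. It also uses the perturbed point $\y$ in place of $\xt$, both in the test and as the output. We check that Theorem \ref{thm} holds for this version when $\epsilon\le l^2/(36\rho)$, so that $\gamma\le l/6$ and $lh\ge6$.

\emph{Termination.} By \eqref{eq:pert}, $f(\y)\le f(\xt)+5F/12$. A round that does not return still lowers $f$ by at least $(1-\frac5{12}-c)F\ge F/2$, so this step is unchanged.

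\emph{Correctness.} We have $\norm{\nabla f(\y)}\le2g+lr=3g\le\epsilon$. Put $\x'=\xt-\eta\bm q$ and $\z_0=\y-\eta\bm q$, and note that $\norm{\eta\bm q}\le cr$. The point $\z_0$ is uniform in $\mathbb B_{\x'}(r)$, and the test is made $T-1$ steps later. By \eqref{eq:taylor1},
\[
f(\z_0)\le f(\y)+F\qquad\text{and}\qquad f(\x')\le f(\xt)+F.
\]
Now call a round bad if $\lmin(\nabla^2f(\x'))\le-\gamma/2$. If a round is not bad, then $\lmin(\nabla^2f(\y))\ge-\gamma/2-2\rho r\ge-\gamma$, because $\rho r\le\rho gh\le\sqrt c\,\gamma$. A bad round returns with conditional probability at most $p$, by Lemma \ref{lem:escape} with center $\x'$ and $n=T-1$.

Finally, in a bad round the argument for \eqref{eq:height}, with $\gamma/2$ in place of $\gamma$, gives $f(\x')-f^*\ge\gamma^3/(24\rho^2)\ge2F$. Hence $f(\xt)-f^*\ge F$, and the union bound is unchanged. \qed

\begin{thebibliography}{99}

\bibitem{jin2017} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan, ``How to escape saddle points efficiently,'' in \emph{Proc. ICML}, 2017. arXiv:1703.00887.

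\bibitem{bai} Q.~Bai, M.~Agarwal, and V.~Aggarwal, ``Escaping saddle points for zeroth-order nonconvex optimization using estimated gradient descent,'' arXiv:1910.01277, 2019.

\bibitem{jin2021} C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan, ``On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points,'' \emph{J. ACM}, vol.~68, no.~2, 2021. arXiv:1902.04811.

\bibitem{dixit} R.~Dixit, M.~G\"urb\"uzbalaban, and W.~U. Bajwa, ``Exit time analysis for approximations of gradient descent trajectories around saddle points,'' arXiv:2006.01106, 2020.

\bibitem{davis} D.~Davis, M.~D\'iaz, and D.~Drusvyatskiy, ``Escaping strict saddle points of the Moreau envelope in nonsmooth optimization,'' arXiv:2106.09815, 2021.

\bibitem{jin2018} C.~Jin, L.~T. Liu, R.~Ge, and M.~I. Jordan, ``On the local minima of the empirical risk,'' in \emph{Proc. NeurIPS}, 2018. arXiv:1803.09357.

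\bibitem{qiu} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang, ``Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework,'' arXiv:2608.03001, 2026.

\bibitem{nesterov} Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, vol.~17, pp.~527--566, 2017.

\bibitem{berahas} A.~S. Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg, ``A theoretical and empirical comparison of gradient approximations in derivative-free optimization,'' \emph{Found. Comput. Math.}, vol.~22, pp.~507--560, 2022.

\bibitem{flokas} L.~Flokas, E.-V. Vlatakis-Gkaragkounis, and G.~Piliouras, ``Efficiently avoiding saddle points with zero order methods: No gradients required,'' in \emph{Proc. NeurIPS}, 2019. arXiv:1910.13021.

\bibitem{ren} Z.~Ren, Y.~Tang, and N.~Li, ``Escaping saddle points in zeroth-order optimization: The power of two-point estimators,'' in \emph{Proc. ICML}, 2023. arXiv:2209.13555.

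\bibitem{zhang} H.~Zhang, H.~Xiong, and B.~Gu, ``Zeroth-order negative curvature finding: Escaping saddle points without gradients,'' in \emph{Proc. NeurIPS}, 2022. arXiv:2210.01496.

\end{thebibliography}

\end{document}
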